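\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Ia}{{\cal I}_{\rm I}}
\newcommand{\Ib}{{\cal I}_{\rm II}}
\newcommand{\Ic}{{\cal I}_{\rm III}}
\newcommand{\tp}{\,{}^t}
\newenvironment{pf}{\noindent{\bf Proof:} }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the $O(1/N)$ Convergence\\[2mm]
of the Arimoto-Blahut Algorithm\\[2mm]
for Full Row Rank Channels with Type-II Indices}\\[6mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider a channel matrix with linearly independent rows and its capacity-achieving input distribution $\bm\lambda^\ast$. An input index is of type II if it has probability zero under $\bm\lambda^\ast$ but meets the Kuhn-Tucker condition with equality. Nakagawa, Takei, Hara and Watabe showed, under auxiliary assumptions, that if such an index exists, then the second order truncation of the Arimoto-Blahut algorithm has an orbit whose error is of exact order $1/N$. We give a short proof that drops the auxiliary assumptions and computes neither eigenvectors nor Hessian matrices. We show that $N$ times the error converges to the minimizer of a convex quadratic function over a cone. This vector is nonzero, although some of its components may vanish. For the truncation, the proof covers all positive initial distributions near $\bm\lambda^\ast$. For the algorithm itself, the same proof covers all positive initial distributions.
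\end{abstract}

\section{Introduction}
The capacity $C$ of a discrete memoryless channel can be computed by the iteration $\bm\lambda^{N+1}=F(\bm\lambda^N)$ of Arimoto \cite{ari} and Blahut \cite{bla}. We assume throughout that the channel matrix $\Phi$ has linearly independent rows. Then, from any positive initial distribution, the iterates tend to the unique capacity-achieving distribution $\bm\lambda^\ast$. Our subject is the size of the error $\bm\mu^N=\bm\lambda^N-\bm\lambda^\ast$.

Nakagawa, Takei, Hara and Watabe \cite{nthw} traced slow convergence to the type-II indices, that is, the unused input symbols for which the Kuhn-Tucker inequality is an equality. They replaced $F$ by its Taylor polynomial of degree two and called the result the {\it second order recurrence formula}. Their main theorem \cite[Theorem 9, with the limit given in Theorem 8]{nthw} says that if type-II indices exist, then for some initial vector, $N$ times the error of this recurrence has a nonzero limit.

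Their proof calculates the Jacobian and Hessian matrices, diagonalizes the former, eliminates all variables except those of type II, and finds an invariant ray of the reduced system. Along the way it assumes that
\begin{itemize}
\item[(a)] two diagonal blocks of the Jacobian matrix have no common eigenvalue,
\item[(b)] the eliminated variables are exactly linear functions of the remaining ones,
\item[(c)] a certain linear system has a unique solution, and this solution is positive.
\end{itemize}
Whether the algorithm itself has the same speed as its truncation is left open there.

In this paper, we keep the variables together and rescale them. Up to small errors, $N\bm\mu^N$ makes weighted gradient steps for an explicit convex quadratic function $E$. One descent inequality and one telescoping sum then give
\begin{align}
\lim_{N\to\infty}N\bm\mu^N=\bm\sigma,\label{eqn:intro}
\end{align}
where $\bm\sigma$ minimizes $E$ over a cone, and $\bm\sigma\neq\bm0$ exactly when type-II indices exist (Theorem \ref{the:main}). The proof consists of Lemmas \ref{lem:expansion}--\ref{lem:step3} and uses none of (a)--(c). It gives (\ref{eqn:intro}) for the second order recurrence formula from every positive initial distribution near $\bm\lambda^\ast$, and for the algorithm from every positive initial distribution.

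Under (a)--(c), our $\bm\sigma$ agrees in every component with the limit found in \cite{nthw}. One point of wording needs care. The definition of $O(1/N)$ convergence in \cite{nthw} asks that every component of the limit be nonzero. This is impossible for some channels with type-II indices (Remark \ref{rem:definition}), so we use the term to mean that the limit is a nonzero vector.

For completeness, we also give short proofs of the accompanying results of \cite{nthw} on exponential convergence, on the reduced system under diagonal dominance, and on the mutual information when type-II indices exist. The main theorem does not depend on them.

\section{Related works}
Exponential convergence for a positive $\bm\lambda^\ast$ is studied in \cite{ari}, \cite{mat}, \cite{yu}. The three types of indices and the second order analysis are taken from \cite{nthw}. For the reduced system with general initial values, \cite{nthw} assumes diagonal dominance and a conjecture on the ordering of the variables. Nakagawa, Takei and Hara \cite{nth} removed the need for the conjecture by interpolating the sequence to continuous time. Their result still concerns the reduced system and keeps the other assumptions.

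Slow convergence at the boundary also occurs in related iterations. For entropic proximal methods with small enough step size, Azizian et al.\ \cite{azi} prove a local $O(1/N)$ bound on the Bregman divergence and find exact rates in one-dimensional examples. Holmes \cite{hol} obtains exact $1/N$ asymptotics for critical Tyler and Sinkhorn iterations with one slow variable.

The two functions in our proof are borrowed from the theory of Lotka-Volterra differential equations \cite{hof}. The quadratic Lyapunov function for symmetric interactions goes back to MacArthur \cite{mac}. The function $x-\sigma\log x$ is Volterra's, and it was used for global stability by Goh \cite{goh} and, including boundary equilibria, by Takeuchi and Adachi \cite{tak}. Berthier \cite{ber} applies such tools to a gradient flow in learning theory. What we add is that they apply directly to the rescaled Arimoto-Blahut error, so that the fast variables need not be eliminated.

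\section{Channel matrix and channel capacity}
Vectors are rows, ${}^t$ denotes transposition, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. Let $\Phi=(P^i_j)$ be an $m\times n$ stochastic matrix with rows $P^1,\ldots,P^m$. As in \cite{nthw}, we assume that no column is zero and that
\begin{align}
{\rm rank}\,\Phi=m.\label{eqn:rank}
\end{align}
Let $\Delta$ be the set of probability vectors in $\mathbb R^m$, and let $\Delta^\circ$ consist of those with all components positive. With the divergence $D(Q\|Q')=\sum_jQ_j\log(Q_j/Q'_j)$, the mutual information and the capacity are
\begin{align*}
I(\bm\lambda,\Phi)=\sum_{i=1}^m\lambda_iD(P^i\|\bm\lambda\Phi),\qquad C=\max_{\bm\lambda\in\Delta}I(\bm\lambda,\Phi).
\end{align*}
The mutual information is the entropy of $\bm\lambda\Phi$ minus a linear function. It is therefore strictly concave by (\ref{eqn:rank}), and the maximizer $\bm\lambda^\ast$ is unique. Put $Q^\ast\equiv\bm\lambda^\ast\Phi$ and $D^\ast_i\equiv D(P^i\|Q^\ast)$.

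\medskip
\noindent{\bf Theorem A} (Kuhn-Tucker condition \cite[Theorem 4.5.1]{gal}) A distribution $\bm\lambda$ achieves the capacity if and only if there is a constant $c$ such that $D(P^i\|\bm\lambda\Phi)\leq c$ for all $i$, with equality whenever $\lambda_i>0$. In that case $c=C$.
\medskip

In particular, every $D^\ast_i$ is finite. Since no column of $\Phi$ is zero, every $Q^\ast_j$ is positive.

\section{Arimoto-Blahut algorithm}
\subsection{Definition of the algorithm}
The algorithm starts from $\bm\lambda^0\in\Delta^\circ$ and iterates the map $F=(F_1,\ldots,F_m)$ given by
\begin{align}
F_i(\bm\lambda)=\frac{\lambda_i\exp D(P^i\|\bm\lambda\Phi)}{\sum_{k=1}^m\lambda_k\exp D(P^k\|\bm\lambda\Phi)}.\label{eqn:F}
\end{align}
All the iterates lie in $\Delta^\circ$.

\medskip
\noindent{\bf Theorem B} (\cite{ari}, \cite{bla}) For every $\bm\lambda^0\in\Delta^\circ$, we have $I(\bm\lambda^N,\Phi)\to C$.
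\medskip

Since $\Delta$ is compact and the maximizer is unique, it follows that $\bm\lambda^N\to\bm\lambda^\ast$. We use Theorem B only to bring the algorithm into a neighborhood of $\bm\lambda^\ast$.

\subsection{Type of index}
Following \cite{nthw}, we divide $\{1,\ldots,m\}$ into the indices of types I, II and III:
\begin{align*}
\Ia\equiv\{i\,|\,\lambda^\ast_i>0\},\qquad
\Ib\equiv\{i\,|\,\lambda^\ast_i=0,\ D^\ast_i=C\},\qquad
\Ic\equiv\{i\,|\,\lambda^\ast_i=0,\ D^\ast_i<C\}.
\end{align*}
The number $\kappa_i\equiv e^{D^\ast_i-C}$ equals $1$ on $\Ia\cup\Ib$ and lies in $(0,1)$ on $\Ic$.

\section{Taylor expansion of $F(\bm\lambda)$ about $\bm\lambda=\bm\lambda^\ast$}
Formula (\ref{eqn:F}) defines a smooth map on a neighborhood of $\bm\lambda^\ast$ in $\mathbb R^m$. Let $\bar F$ be its Taylor polynomial of degree two at $\bm\lambda^\ast$. The second order recurrence formula of \cite{nthw} is the iteration of $\bar F$, written there in the variable $\bm\mu=\bm\lambda-\bm\lambda^\ast$.

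Define a symmetric matrix $\Gamma\in\mathbb R^{m\times m}$ and a linear form $z$ by
\begin{align*}
\Gamma_{ik}\equiv\sum_{j=1}^n\frac{P^i_jP^k_j}{Q^\ast_j},\qquad z(\bm\mu)\equiv\sum_{k\in\Ic}(1-\kappa_k)\mu_k.
\end{align*}
We have $\bm v\Gamma\tp\bm v=\sum_j(\bm v\Phi)_j^2/Q^\ast_j$, so $\Gamma$ is positive definite by (\ref{eqn:rank}). Also, $\sum_k\Gamma_{ik}\lambda^\ast_k=1$ for every $i$.

If the factor $\lambda_i$ in (\ref{eqn:F}) is left intact, it is enough to expand the rest to first order.

\begin{lemma}
\label{lem:expansion}
Let $G$ be either $F$ or $\bar F$. As $\bm\mu=\bm\lambda-\bm\lambda^\ast\to\bm0$,
\begin{align}
G_i(\bm\lambda)=\kappa_i\lambda_i\left\{1-(\bm\mu\Gamma)_i+z(\bm\mu)+O(\|\bm\mu\|^2)\right\},\quad i=1,\ldots,m.\label{eqn:expansion}
\end{align}
\end{lemma}
\begin{pf}
From $D(P^i\|\bm\lambda\Phi)=D^\ast_i-\sum_jP^i_j\log\left(1+(\bm\mu\Phi)_j/Q^\ast_j\right)$ we get
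\begin{align*}
e^{-C}\exp D(P^i\|\bm\lambda\Phi)=\kappa_i\left\{1-(\bm\mu\Gamma)_i+O(\|\bm\mu\|^2)\right\}.
\end{align*}
Multiply by $\lambda^\ast_i+\mu_i$ and sum over $i$. Since $\kappa_i\lambda^\ast_i=\lambda^\ast_i$ and $\sum_i\lambda^\ast_i(\bm\mu\Gamma)_i=\sum_i\mu_i$, the sum is $1-z(\bm\mu)+O(\|\bm\mu\|^2)$. Division gives (\ref{eqn:expansion}) for $F$.

If $\lambda^\ast_i=0$, then $\lambda_i=\mu_i$, and passing from $F_i$ to $\bar F_i$ just deletes the $O$-term in (\ref{eqn:expansion}). If $\lambda^\ast_i>0$, then $\bar F_i-F_i=O(\|\bm\mu\|^3)$ can be absorbed in that term.
\end{pf}

\begin{lemma}
\label{lem:cs}
Let $\lambda_i\geq0$, $u_i\in\mathbb R$ and $v_i=\lambda_iu_i$ for $i=1,\ldots,m$. Then
\begin{align*}
\bm v\Gamma\tp\bm v\leq\left(\max_j\frac{(\bm\lambda\Phi)_j}{Q^\ast_j}\right)\sum_{i=1}^m\lambda_iu_i^2.
\end{align*}
\end{lemma}
\begin{pf}
The Cauchy-Schwarz inequality gives $(\bm v\Phi)_j^2\leq(\bm\lambda\Phi)_j\sum_i\lambda_iu_i^2P^i_j$. Divide by $Q^\ast_j$ and sum over $j$.
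\end{pf}

\section{On the exponential convergence}
Let $\bm\mu\mapsto\bm\mu J$ be the derivative of $F$ at $\bm\lambda^\ast$. By (\ref{eqn:expansion}), we have $F(\bm\lambda^\ast)=\bm\lambda^\ast$ and
\begin{align}
(\bm\mu J)_i=\kappa_i\mu_i-\lambda^\ast_i\left\{(\bm\mu\Gamma)_i-z(\bm\mu)\right\}.\label{eqn:J}
\end{align}
Let $\theta_{\rm max}$ be the spectral radius of $J$. The case without type-II indices \cite[Theorem 5]{nthw} follows by the usual linearization argument, as in \cite{nthw}, \cite{yu}.

\begin{theorem}
\label{the:exp}
If $\Ib=\emptyset$, then $\theta_{\rm max}<1$. For $\theta_{\rm max}<\theta<1$ and $\bm\lambda^0\in\Delta^\circ$, there is $K$ such that the algorithm satisfies $\|\bm\lambda^N-\bm\lambda^\ast\|\leq K\theta^N$ for all $N$. One $K$ serves for all $\bm\lambda^0$ sufficiently near $\bm\lambda^\ast$.
\end{theorem}
\begin{pf}
Let $\Gamma_1$ be the $\Ia\times\Ia$ block of $\Gamma$, and let $\Lambda={\rm diag}(\lambda^\ast_i,\,i\in\Ia)$. By (\ref{eqn:J}), $J$ is block triangular with diagonal blocks $I-\Gamma_1\Lambda$ and ${\rm diag}(\kappa_i,\,i\in\Ic)$. The matrix $\Gamma_1\Lambda$ is similar to the positive definite matrix $\Lambda^{1/2}\Gamma_1\Lambda^{1/2}$, whose eigenvalues are at most $1$ by Lemma \ref{lem:cs} with $\bm\lambda=\bm\lambda^\ast$. Hence $\theta_{\rm max}<1$.

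Choose a norm $\|\cdot\|'$ in which $J$ has operator norm less than $\theta$. Then $\|F(\bm\lambda)-\bm\lambda^\ast\|'\leq\theta\|\bm\lambda-\bm\lambda^\ast\|'$ on a small $\|\cdot\|'$-ball about $\bm\lambda^\ast$. The iterates enter this ball by Theorem B.
\end{pf}

\section{On the $O(1/N)$ convergence}
\subsection{The limit vector}
Define
\begin{align*}
E(\bm x)\equiv\frac12\,\bm x\Gamma\tp\bm x-\sum_{i\in\Ib}x_i,\qquad
{\cal K}\equiv\{\bm x\in\mathbb R^m\,|\,x_i\geq0\text{ on }\Ib,\ x_i=0\text{ on }\Ic\}.
\end{align*}
The function $E$ is strictly convex and has bounded sublevel sets, so it has a unique minimizer $\bm\sigma$ on the closed convex cone ${\cal K}$. If $\Ib=\emptyset$, then $\bm\sigma=\bm0$. If $i\in\Ib$, then $E$ is negative at small positive multiples of the $i$th unit vector, so $\bm\sigma\neq\bm0$.

\subsection{Plan of the proof}
Let $G$ be $F$ or $\bar F$, and consider an orbit $\bm\lambda^{N+1}=G(\bm\lambda^N)$ with $\bm\mu^N=\bm\lambda^N-\bm\lambda^\ast$. A shift of the index $N$ affects neither the existence nor the value of $\lim N\bm\mu^N$. We may therefore number the orbit from a large integer $N_0$, to be chosen in Step 2. Put
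\begin{align*}
x^N_i\equiv\begin{cases}N\mu^N_i,&i\in\Ia\cup\Ib,\\0,&i\in\Ic,\end{cases}\qquad
h^N_i\equiv\begin{cases}(\bm x^N\Gamma)_i,&i\in\Ia,\\(\bm x^N\Gamma)_i-1,&i\in\Ib,\\0,&i\in\Ic.\end{cases}
\end{align*}
Thus $h^N_i=(\partial E/\partial x_i)(\bm x^N)$ for $i\in\Ia\cup\Ib$. The proof has three steps.
\begin{description}
\item[Step 1:] Write $\bm x^N\mapsto\bm x^{N+1}$ as a perturbed gradient step for $E$.
\item[Step 2:] Deduce that $E(\bm x^N)$ converges.
\item[Step 3:] Show that its limit is $E(\bm\sigma)$.
\end{description}
We will maintain the following condition by induction:
\begin{align}
\lambda^N_i>0\ \text{ for all }i,\qquad\lambda^N_i\leq N^{-2}\ \text{ for }i\in\Ic,\qquad E(\bm x^N)\leq1.\tag{${\rm H}_N$}
\end{align}
Since $\{E\leq1\}$ is bounded, $({\rm H}_N)$ implies
\begin{align}
\bm x^N\in{\cal K},\qquad\bm x^N=O(1),\qquad\bm h^N=O(1),\qquad\bm\mu^N=\bm x^N/N+O(N^{-2}).\label{eqn:bounds}
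\end{align}
Here and in Steps 1 and 2, the $O$-constants and the meaning of ``large $N$'' depend only on $\Phi$.

\subsection{Step 1}
\begin{lemma}
\label{lem:step1}
If $N$ is large and $({\rm H}_N)$ holds, then the first two parts of $({\rm H}_{N+1})$ hold, and
\begin{align}
x^{N+1}_i-x^N_i=-\lambda^N_i\left(h^N_i+\epsilon^N_i\right),\qquad\epsilon^N_i=O(1/N),\quad i=1,\ldots,m.\label{eqn:step}
\end{align}
\end{lemma}
\begin{pf}
We have $z(\bm\mu^N)=O(N^{-2})$, so (\ref{eqn:expansion}) and (\ref{eqn:bounds}) give
\begin{align*}
\lambda^{N+1}_i=\kappa_i\lambda^N_i\left\{1-(\bm x^N\Gamma)_i/N+O(N^{-2})\right\}.
\end{align*}
For large $N$ this is positive. For $i\in\Ic$ it is also at most $(N+1)^{-2}$, because $\kappa_i<1$, and (\ref{eqn:step}) holds with $\epsilon^N_i=0$. For the other indices $\kappa_i=1$, hence
\begin{align*}
x^{N+1}_i-x^N_i=\mu^N_i+(N+1)\left(\lambda^{N+1}_i-\lambda^N_i\right)=\mu^N_i-\lambda^N_i\left\{(\bm x^N\Gamma)_i+O(1/N)\right\}.
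\end{align*}
Finally, $\mu^N_i/\lambda^N_i$ equals $1$ for $i\in\Ib$ and is $O(1/N)$ for $i\in\Ia$.
\end{pf}

\subsection{Step 2}
\begin{lemma}
\label{lem:step2}
There is $N_0$, depending only on $\Phi$, with the following property. If $\bm\lambda^{N_0}\in\Delta^\circ$ and $\|\bm\mu^{N_0}\|\leq N_0^{-2}$, then $({\rm H}_N)$ holds for all $N\geq N_0$, the sequence $E(\bm x^N)$ converges, and
\begin{align}
\sum_{N\geq N_0}\sum_{i=1}^m\lambda^N_i\left(h^N_i\right)^2<\infty.\label{eqn:summable}
\end{align}
\end{lemma}
\begin{pf}
Suppose that $N$ is large and $({\rm H}_N)$ holds. Then $(\bm\lambda^N\Phi)_j\leq\frac32Q^\ast_j$ for all $j$ by (\ref{eqn:bounds}). Expand the quadratic function $E$ about $\bm x^N$, and apply Lemma \ref{lem:cs} to the increment (\ref{eqn:step}). Omitting the superscript $N$ on the right, we obtain
\begin{align*}
E(\bm x^{N+1})-E(\bm x^N)\leq\sum_i\lambda_i\left\{-h_i(h_i+\epsilon_i)+\tfrac34(h_i+\epsilon_i)^2\right\}.
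\end{align*}
The expression in braces equals $-\frac18h_i^2+\frac54\epsilon_i^2-\frac18(h_i-2\epsilon_i)^2$. Therefore, with $K$ depending only on $\Phi$,
\begin{align}
E(\bm x^{N+1})\leq E(\bm x^N)-\frac18\sum_i\lambda^N_i\left(h^N_i\right)^2+\frac K{N^2}.\label{eqn:descent}
\end{align}

Choose $N_0$ so that every $N\geq N_0$ is large in the above sense, $K\sum_{N\geq N_0}N^{-2}\leq1/2$, and $E(\bm x)\leq1/2$ whenever $\|\bm x\|\leq1/N_0$. The hypothesis gives $({\rm H}_{N_0})$ and $E(\bm x^{N_0})\leq1/2$. If $({\rm H}_{N_0}),\ldots,({\rm H}_N)$ hold, then summing (\ref{eqn:descent}) gives $E(\bm x^{N+1})\leq1$, and Lemma \ref{lem:step1} supplies the rest of $({\rm H}_{N+1})$.

Thus (\ref{eqn:descent}) holds for all $N\geq N_0$. The sequence $E(\bm x^N)+K\sum_{l\geq N}l^{-2}$ is nonincreasing and bounded below by $E(\bm\sigma)$. It therefore converges and its decrements are summable, which proves the remaining claims.
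\end{pf}

\subsection{Step 3}
\begin{lemma}
\label{lem:step3}
Under the hypothesis of Lemma $\ref{lem:step2}$, we have $\bm x^N\to\bm\sigma$.
\end{lemma}
\begin{pf}
Since $\bm x^N\in{\cal K}$ and $E$ is convex,
\begin{align}
0\leq\frac{E(\bm x^N)-E(\bm\sigma)}N\leq\sum_{i\in\Ia\cup\Ib}T^N_i,\qquad T^N_i\equiv\frac{h^N_i\left(x^N_i-\sigma_i\right)}N.\label{eqn:convex}
\end{align}
We claim that for each $i$ the partial sums of $\sum_NT^N_i$ are bounded above.

For $i\in\Ia$, we have $|T^N_i|=O\left((h^N_i)^2+N^{-2}\right)$ because $\bm x^N$ is bounded. This is summable by (\ref{eqn:summable}), since $\lambda^N_i\to\lambda^\ast_i>0$.

For $i\in\Ib$, we have $\lambda^N_i=x^N_i/N>0$, so (\ref{eqn:step}) reads $x^{N+1}_i=x^N_i\{1-h^N_i/N+O(N^{-2})\}$. With $V^N_i\equiv x^N_i-\sigma_i\log x^N_i$, this gives
\begin{align*}
T^N_i=V^N_i-V^{N+1}_i+O(N^{-2}).
\end{align*}
The sum telescopes, and $V^N_i$ is bounded below because $\sigma_i\geq0$ and $x^N_i$ is positive and bounded. This proves the claim.

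By (\ref{eqn:convex}), the series $\sum_N\{E(\bm x^N)-E(\bm\sigma)\}/N$ converges. Since $\sum_N1/N$ diverges, the limit of $E(\bm x^N)$ must be $E(\bm\sigma)$. Every accumulation point of the bounded sequence $\bm x^N$ therefore minimizes $E$ on ${\cal K}$, and so equals $\bm\sigma$.
\end{pf}

The three steps combine into the main theorem.

\begin{theorem}
\label{the:main}
Let $\Phi$ have rank $m$ and no zero column, and let $\bm\sigma$ be the minimizer of $E$ on ${\cal K}$. There is $\delta>0$ such that
\begin{align*}
\lim_{N\to\infty}N\left(\bm\lambda^N-\bm\lambda^\ast\right)=\bm\sigma
\end{align*}
holds in each of the following cases:
\begin{itemize}
\item[\rm(i)] for the second order recurrence formula $\bm\lambda^{N+1}=\bar F(\bm\lambda^N)$, from every $\bm\lambda^0\in\Delta^\circ$ with $\|\bm\lambda^0-\bm\lambda^\ast\|\leq\delta$;
\item[\rm(ii)] for the Arimoto-Blahut algorithm $\bm\lambda^{N+1}=F(\bm\lambda^N)$, from every $\bm\lambda^0\in\Delta^\circ$.
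\end{itemize}
The vector $\bm\sigma$ is nonzero if and only if type-II indices exist.
\end{theorem}
\begin{pf}
Take $\delta=N_0^{-2}$. In both cases some term of the orbit lies in $\Delta^\circ$ within distance $\delta$ of $\bm\lambda^\ast$, by assumption in (i) and by Theorem B in (ii). Give that term the index $N_0$. Then $N\bm\mu^N=\bm x^N+O(1/N)\to\bm\sigma$ by (\ref{eqn:bounds}) and Lemmas \ref{lem:step2} and \ref{lem:step3}. The last assertion was shown when $\bm\sigma$ was defined.
\end{pf}

\begin{remark}
\label{rem:same}
\rm We check that (i) contains the main theorem of \cite{nthw}, including the value of the limit. Assumption (a) is used there to diagonalize $J$. Assumption (b) says that $\bm\mu$ annihilates the right eigenvectors of $J$ with eigenvalues less than $1$, which then means $\bm\mu J=\bm\mu$. By (\ref{eqn:J}), this defines the subspace
\begin{align*}
{\cal L}=\{\bm\mu\,|\,\mu_i=0\text{ on }\Ic,\ (\bm\mu\Gamma)_i=0\text{ on }\Ia\}.
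\end{align*}
On ${\cal L}$, the type-II components of $\bar F$ are $\mu_i\{1-(\bm\mu\Gamma)_i\}$. In \cite{nthw} they are written as $\mu_i(1+\sum_{k\in\Ib}r_{ik}\mu_k)$, and the limit is the vector $\bm\tau\in{\cal L}$ with $\sum_kr_{ik}\tau_k=-1$, that is, $(\bm\tau\Gamma)_i=1$ for $i\in\Ib$. Thus $(\partial E/\partial x_i)(\bm\tau)=0$ for all $i\in\Ia\cup\Ib$. Assumption (c) gives $\tau_i>0$ on $\Ib$, so $\bm\tau\in{\cal K}$ and $\bm\tau=\bm\sigma$.
\end{remark}

\begin{remark}
\label{rem:definition}
\rm One cannot require in general that all components of the limit be nonzero. Along any orbit of $F$ or $\bar F$ tending to $\bm\lambda^\ast$, (\ref{eqn:expansion}) gives $\mu^{N+1}_i=(\kappa_i+o(1))\mu^N_i$ for $i\in\Ic$. These components decay exponentially, and the limit $\bm\tau$ of \cite{nthw} also vanishes on $\Ic$. Example \ref{exa:new} gives channels having indices of both types II and III.
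\end{remark}

\subsection{On the initial vector of the reduced system}
After a rescaling of the variables, the reduced system of \cite{nthw} takes the canonical form
\begin{align}
\xi^{N+1}_i=\xi^N_i\left(1-w^N_i\right),\qquad w^N_i\equiv\sum_kq_{ik}\xi^N_k,\qquad\sum_kq_{ik}=1.\label{eqn:canonical}
\end{align}
Theorem \ref{the:main} bypasses this system, but the results about it also have a brief proof. Case (i) below, with the argument by reciprocals, is the one behind \cite[Theorem 8]{nthw}. Case (ii) is \cite[Theorem 3]{nth}, which is \cite[Theorem 10]{nthw} without the ordering conjecture. Both papers use the ratio of the largest to the smallest variable. We show directly that this ratio contracts to $1$, and make no claim about the conjecture itself.

\begin{theorem}
\label{the:canonical}
In $(\ref{eqn:canonical})$, let $0<\xi^0_i\leq1/2$ for all $i$. Suppose that either {\rm(i)} all $\xi^0_i$ are equal, or {\rm(ii)} $q_{ik}\geq0$ and $q_{ii}>1/2$ for all $i,k$. Then $N\xi^N_i\to1$ for all $i$.
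\end{theorem}
\begin{pf}
In case (i) the variables stay equal, so $w^N_i=\xi^N_i$. In both cases induction gives $0<\xi^N_i\leq1/2$ and $\xi^N_i/2\leq w^N_i\leq1/2$, so $\xi^N_i$ decreases to $0$. It suffices to show $w^N_i/\xi^N_i\to1$, for then
\begin{align*}
\frac1{\xi^{N+1}_i}-\frac1{\xi^N_i}=\frac{w^N_i/\xi^N_i}{1-w^N_i}\to1,
\end{align*}
and averaging gives the result. Only case (ii) remains.

Put $a_N=\max_i\xi^N_i$, $b_N=\min_i\xi^N_i$, $\rho_N=a_N/b_N$ and $\gamma=\min_iq_{ii}$. Then $w^N_i$ lies between $\gamma\xi^N_i+(1-\gamma)b_N$ and $\gamma\xi^N_i+(1-\gamma)a_N$. For $0\leq c\leq1/2$, the function $t\{1-\gamma t-(1-\gamma)c\}$ is increasing on $[0,1/2]$. Hence
\begin{align*}
a_{N+1}\leq a_N\{1-\gamma a_N-(1-\gamma)b_N\},\qquad b_{N+1}\geq b_N\{1-\gamma b_N-(1-\gamma)a_N\}.
\end{align*}
The second expression in braces lies in $(0,1)$ and exceeds the first by $(2\gamma-1)(a_N-b_N)$. Therefore $\rho_{N+1}\leq\rho_N\{1-(2\gamma-1)(a_N-b_N)\}$, which is the same as
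\begin{align*}
\rho_{N+1}-1\leq(\rho_N-1)\{1-(2\gamma-1)a_N\}.
\end{align*}
Since $\xi^{N+1}_i\geq\xi^N_i(1-a_N)$ and $\xi^N_i\to0$, we have $\sum_Na_N=\infty$. Thus $\rho_N\to1$, and $w^N_i/\xi^N_i\in[1/\rho_N,\rho_N]$ tends to $1$.
\end{pf}

\section{Evaluation of the limit in examples}
\begin{example}
\rm In \cite[Example 6]{nthw}, the reported data are $\Ia=\{1,2\}$, $\Ib=\{3\}$ and, after rounding,
\begin{align*}
\Gamma=\begin{pmatrix}1.544&0.456&1\\0.456&1.544&1\\1&1&2\end{pmatrix}.
\end{align*}
Solving $\bm\sigma\Gamma=(0,0,1)$ gives $\bm\sigma=(-1/2,-1/2,1)$. The simulation of the algorithm reported there has $N\bm\mu^N=(-0.510,-0.510,1.019)$ at $N=500$.
\end{example}

\begin{example}
\label{exa:new}
\rm Assumption (c) can fail. On the output alphabet $\{1,2\}\times\{1,2,3\}$, take the product distributions
\begin{align*}
P^1&=(1-s,s)\otimes\left(\tfrac13,\tfrac13,\tfrac13\right),&P^2&=(s,1-s)\otimes\left(\tfrac13,\tfrac13,\tfrac13\right),\\
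P^3&=\left(\tfrac12,\tfrac12\right)\otimes\left(\tfrac23,\tfrac13,0\right),&P^4&=\left(\tfrac12,\tfrac12\right)\otimes(1-2u,u,u).
\end{align*}
They are linearly independent for $0<s<1/2$ and $0<u<1/3$. The distribution $U=(P^1+P^2)/2$ is uniform, and $D(P^3\|U)=\frac23\log2$. Choose $s$ so that $D(P^1\|U)=D(P^2\|U)$ has the same value. As $u$ runs from $0$ to $1/3$, $D(P^4\|U)$ decreases from $\log3$ to $0$. At $u=1/9$ it equals $0.414\ldots<\frac23\log2$, so it equals $\frac23\log2$ at some $u_0<1/9$.

For $u_0\leq u<1/3$, Theorem A gives $\bm\lambda^\ast=(1/2,1/2,0,0)$, and the index $3$ is of type II. The index $4$ is of type II if $u=u_0$ and of type III otherwise. We have $\Gamma_{i1}+\Gamma_{i2}=2$ for all $i$, $\Gamma_{13}=\Gamma_{23}=1$, $\Gamma_{33}=5/3$ and $\Gamma_{34}=2-3u$. The gradient of $E$ at
\begin{align*}
\bm x=(-3/4,\,-3/4,\,3/2,\,0)
\end{align*}
is therefore $(0,0,0,(1-9u)/2)$, and $\bm\sigma=\bm x$ in both cases. For $u=u_0$ the type-II component $\sigma_4$ vanishes. By Remark \ref{rem:same} this channel violates (c), while Theorem \ref{the:main} still applies.
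\end{example}

\section{Convergence speed of $I(\bm\lambda^N,\Phi)\to C$}
In \cite[Theorem 12]{nthw}, the existence of $\lim N\bm\mu^N$ is a hypothesis. It yields the order $1/N^2$ for the mutual information when $\Ic=\emptyset$, and an upper bound of order $1/N$ otherwise. Theorem \ref{the:main} removes both the hypothesis and the distinction.

\begin{theorem}
\label{the:info}
Let $\Phi$ be as in Theorem $\ref{the:main}$, with $\Ib\neq\emptyset$. For every $\bm\lambda^0\in\Delta^\circ$, the Arimoto-Blahut algorithm satisfies
\begin{align*}
\lim_{N\to\infty}N^2\left(C-I(\bm\lambda^N,\Phi)\right)=\frac12\,\bm\sigma\Gamma\tp\bm\sigma>0.
\end{align*}
\end{theorem}
\begin{pf}
The identity $I(\bm\lambda,\Phi)=\sum_i\lambda_iD^\ast_i-D(\bm\lambda\Phi\|Q^\ast)$ and Taylor expansion of the last term give
\begin{align*}
C-I(\bm\lambda^N,\Phi)=\sum_{i\in\Ic}\lambda^N_i(C-D^\ast_i)+\frac12\,\bm\mu^N\Gamma\tp\bm\mu^N+O(\|\bm\mu^N\|^3).
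\end{align*}
The sum over $\Ic$ decays exponentially by Remark \ref{rem:definition}, and $N\bm\mu^N\to\bm\sigma\neq\bm0$ by Theorem \ref{the:main}.
\end{pf}

\section{Conclusion}
For a channel matrix of full row rank, $N$ times the error of the Arimoto-Blahut algorithm converges from every positive initial distribution. The limit solves a quadratic program and is nonzero exactly when type-II indices exist. The local argument uses only the expansion (\ref{eqn:expansion}), so it applies equally to the second order recurrence formula from positive initial distributions near $\bm\lambda^\ast$. We have not determined the exact decay rate of a type-I or type-II component with $\sigma_i=0$.

\begin{thebibliography}{99}
\bibitem{ari} S. Arimoto, ``An algorithm for computing the capacity of arbitrary discrete memoryless channels,'' {\it IEEE Trans. Inf. Theory}, vol. 18, pp. 14--20, 1972.
\bibitem{azi} W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos, ``The rate of convergence of Bregman proximal methods: Local geometry vs. regularity vs. sharpness,'' arXiv:2211.08043.
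\bibitem{ber} R. Berthier, ``Incremental learning in diagonal linear networks,'' {\it J. Mach. Learn. Res.}, vol. 24, 2023; arXiv:2208.14673.
\bibitem{bla} R. E. Blahut, ``Computation of channel capacity and rate-distortion functions,'' {\it IEEE Trans. Inf. Theory}, vol. 18, pp. 460--473, 1972.
\bibitem{gal} R. G. Gallager, {\it Information Theory and Reliable Communication}, Wiley, 1968.
\bibitem{goh} B. S. Goh, ``Global stability in many-species systems,'' {\it Amer. Naturalist}, vol. 111, pp. 135--143, 1977.
\bibitem{hof} J. Hofbauer and K. Sigmund, {\it Evolutionary Games and Population Dynamics}, Cambridge University Press, 1998.
\bibitem{hol} M. H. Holmes, ``Critical convergence and transition laws for Tyler and Sinkhorn iterations,'' arXiv:2612.50700.
\bibitem{mac} R. MacArthur, ``Species packing and competitive equilibrium for many species,'' {\it Theor. Popul. Biol.}, vol. 1, pp. 1--11, 1970.
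\bibitem{mat} G. Matz and P. Duhamel, ``Information geometric formulation and interpretation of accelerated Blahut-Arimoto-type algorithms,'' in {\it Proc. IEEE Information Theory Workshop}, 2004.
\bibitem{nth} K. Nakagawa, Y. Takei and S. Hara, ``On a proof of the convergence speed of a second-order recurrence formula in the Arimoto-Blahut algorithm,'' arXiv:2209.04961.
\bibitem{nthw} K. Nakagawa, Y. Takei, S. Hara and K. Watabe, ``Analysis of the convergence speed of the Arimoto-Blahut algorithm by the second-order recurrence formula,'' {\it IEEE Trans. Inf. Theory}, vol. 67, 2021; arXiv:2009.08780. Theorem and example numbers refer to the arXiv version.
\bibitem{tak} Y. Takeuchi and N. Adachi, ``The existence of globally stable equilibria of ecosystems of the generalized Volterra type,'' {\it J. Math. Biol.}, vol. 10, pp. 401--415, 1980.
\bibitem{yu} Y. Yu, ``Squeezing the Arimoto-Blahut algorithm for faster convergence,'' {\it IEEE Trans. Inf. Theory}, vol. 56, 2010; arXiv:0906.3849.
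\end{thebibliography}

\end{document}
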